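# Dynamics Preserving Adversarial Winning Tickets Need Not Exist

Claude

*Autonomous unpublished manuscript*

## Abstract

An adversarial winning ticket is a sparse sub-network that should follow the adversarial training trajectory of its dense parent. We show that following it for a long time can be impossible. We study gradient flow on the squared loss with weight decay toward the initialization. The attack is $\ell_2$ PGD with $k$ steps of size $\varepsilon/k$, for any $k$ and small $\varepsilon$.

First, the infinite-width training equation of a bias-free ReLU network of any depth is dynamically universal. If the initial decision boundary has a regular point, a suitable training set makes the outputs simulate any smooth flow that points into a ball, as an approximate orbit for all time.

Second, consider wide two-layer networks with a slightly smoothed leaky ReLU and large input dimension. For any $p<1$ there is a finite list of training sets such that, with high probability, one of them defeats every mask of density at most $p$. A ticket keeping $S$ of the $P$ weights then predicts the dense label at some test input essentially no better than chance, over every horizon beyond $O(S\log(eP/S))$. The mask may be chosen in hindsight and the ticket trained by any rule. With an exact attack, in contrast, tickets of width-independent size track the same networks forever. Our training sets are worst-case, and the tracking error we establish is a small constant times $\varepsilon$.

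## 1 Introduction

Adversarial training (Madry et al., 2018) replaces each training example by the output of an attack before the gradient is computed. It works best with large models, which makes pruning attractive. The *Lottery Ticket Hypothesis* (Frankle and Carbin, 2019) suggests that a sparse sub-network, trained alone from its original initialization, can take the place of the dense one.

Shi et al. (2022) proposed a strong adversarial form of this hypothesis. Their *Adversarial Winning Ticket* (AWT) should have nearly the same outputs as the dense network throughout training. They show that the outputs are driven by a non-symmetric *Mixed Tangent Kernel* (MTK), which pairs clean inputs with adversarial ones. They then look for a mask that matches this kernel and the outputs at initialization. If the mismatch is $\alpha$, their theorem bounds the root mean square output gap by $O(\alpha+\varepsilon)$ for $T$ steps of size $O(1/T)$, that is, for a bounded stretch of continuous time.

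This leaves open whether closeness at initialization can be made to last. For natural training of wide networks it can, since the limiting dynamics are linear and stable. One might expect a small, almost optimal gradient attack to change little. We show that it can change the dynamics qualitatively. Our results concern gradient flow with squared loss and weight decay toward the initialization:

- **Universality.** Under an $\ell_2$ attack with $k$ normalized gradient steps of size $\varepsilon/k$, the infinite-width MTK equation of a bias-free ReLU network of any depth can simulate arbitrary smooth flows (Theorem 1).
- **Non-existence of AWTs.** For wide two-layer networks with a smoothed leaky ReLU, there are training sets on which a ticket needs $\Omega(T/\log n)$ weights to track the width-$n$ network up to time $T$. Beyond time $O(n)$, no mask of density at most a prescribed $p<1$ succeeds (Theorem 2). The training set is taken from a finite list, according to the initialization.
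- **The role of the attack.** For the same networks and every training set in the unit ball, tickets of constant size track for all time when the attack is exact (Theorem 3).

Section 2 reviews earlier work, Section 3 states the results, and Section 4 discusses their limits. The proofs are in the Supplementary Materials.

## 2 Related Works

### 2.1 Adversarial Robust Learning

Gao et al. (2019) and Zhang et al. (2020) use regret bounds to show that some iterate of a wide network has small loss against the training attack. Such bounds do not describe the trajectory. Recent studies of the trajectory include high-dimensional limits of $\ell_2$ adversarial SGD (Sabelli, 2026) and large step sizes in adversarial logistic regression (Feng and Paudice, 2026).

### 2.2 Sparse Learning

Pruning to preserve training dynamics was introduced by Liu and Zenke (2020) and carried to adversarial training by Shi et al. (2022). Yang and Wang (2023) show that random pruning with rescaling preserves the limiting kernel. Frankle et al. (2020) observe that pruned networks match the dense accuracy only when they are stable to SGD noise. Kumar et al. (2024) limit robust interpolation by sparse networks through the information in the mask. We also count masks, and compare their information with that produced by the dense trajectory.

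### 2.3 Neural Tangent Kernel

Wide networks evolve according to the *Neural Tangent Kernel* (Jacot et al., 2018; Lee et al., 2019). Weight decay toward the initialization is the form of weight decay compatible with this regime (Hu et al., 2020). Fu and Wang (2024) derive closed-form adversarial dynamics for a linearized model with an unconstrained attack that uses the initial input gradient. Our results come from the change of this gradient during training, together with the non-smoothness of the ReLU kernel (Bietti and Mairal, 2019).

### 2.4 Universal Dynamics

Smale (1976) showed that competing species can have arbitrary dynamics. The closest precedent for Theorem 1 is Andrade et al. (2021), who prove an approximate analogue for replicator dynamics in matrix games. Online gradient descent can also perform general computation, given a designed sequence of examples (Chatziafratis et al., 2019). Our Lemmas 1 and 2 follow the idea of simulating flows by recurrent networks (Funahashi and Nakamura, 1993; Vakulenko, 2000). The new step is to build such a network out of adversarial examples.

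## 3 Limits of Dynamics Preserving Sub-Networks

### 3.1 Dynamics of Adversarial Training

A training set consists of $N$ pairs $(x_i,y_i)$ with $x_i$ in the unit ball of $\mathbb R^d$ and $y_i=\pm1$. Repetitions are allowed. Let $\ell(f,y)=\frac12(f-y)^2$ and $\operatorname{dir}(g)=g/|g|$. The attack is

$$\tilde x^0=x,\qquad \tilde x^{l+1}=\tilde x^l+\frac\varepsilon k\operatorname{dir}\nabla_x\ell(f(\tilde x^l),y),\qquad \tilde x=\tilde x^k. \tag{1}$$

This is $\ell_2$ PGD with step size $\varepsilon/k$ and no random start. The projection is never active. For $\lambda>0$, the parameters follow

$$\dot\theta_t=-\lambda(\theta_t-\theta_0)-\frac1N\sum_i\big(f_t(\tilde x_i)-y_i\big)\nabla_\theta f_t(\tilde x_i), \tag{2}$$

where $\tilde x_i=\tilde x_i(t)$ attacks the current network $f_t$. The infinite-width MTK equation, with limiting tangent kernel $K$, is

$$\partial_tf_t=-\lambda(f_t-f_0)-\frac1N\sum_i\big(f_t(\tilde x_i)-y_i\big)K(\cdot,\tilde x_i). \tag{3}$$

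Let $\bar f_t$ denote the solution of (3) when the adversarial examples are frozen at $\tilde x_i(0)$. This is ordinary linear kernel training.

Call $K$ *of ReLU type* if $K(x,z)=|x||z|\kappa(\angle(x,z))$, where $\kappa$ is smooth on some interval $[0,\phi_0]$ and $\kappa'(0)<0$. The kernels of bias-free ReLU networks of every depth are of this type (Appendix A.3). A *regular zero* of a function $G$ is a unit vector at which $G=0$ and $\nabla G\neq0$.

**Theorem 1 (Universality).** *Let $d\ge3$, $k\ge1$, $\lambda>0$ and $\eta\in(0,1)$. Let $K$ be of ReLU type. Let $f_0$ be positively homogeneous of degree one, be $C^1$ away from the origin, and have a regular zero. Let $V$ be a smooth compactly supported vector field on $\mathbb R^{d-2}$ that points strictly inward on the unit sphere, with flow $\Phi$.*

*There are $A,\nu>0$ and unit test inputs $x_1^*,\dots,x^*_{d-2}$ with the following property. For every sufficiently small $\varepsilon$ there is a training set on which (3) has a global solution, and for every solution the curve*

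$$v(s)=\frac1{A\varepsilon}\Big(f_{s/\nu}(x_i^*)-\bar f_{s/\nu}(x_i^*)\Big)_{i\le d-2}$$

*satisfies $v(0)=0$ and*

$$|v(s+t)-\Phi^t(v(s))|\le\eta\qquad\text{for all }s\ge0,\ 0\le t\le1/\eta .$$

*On every example and at all times, the attack achieves at least $1-\eta$ times the largest possible increase of the loss.*

The mechanism is as follows. An example *reads* the input gradient at $x_i$ and *writes* the function $K(\cdot,\tilde x_i)$. This function has a conical tip along the ray through $\tilde x_i$. If another input $x_j$ lies near that ray, a tiny movement of $\tilde x_i$ changes the gradient read at $x_j$. The reverse influence is negligible, because $\tilde x_j$ is far from the ray through $x_i$. The asymmetry of the MTK therefore provides one-way wires, and these can be assembled into circuits.

### 3.2 Non-Existence of Adversarial Winning Tickets

Let $\sigma_0(t)=t+|t|/2$ be a leaky ReLU, and let $\sigma_\beta$ be its convolution with the $\mathcal N(0,\beta^2)$ density. The dense network is

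$$f_\theta(x)=\frac1{\sqrt n}\sum_{j=1}^na_j\sigma_\beta(w_j\cdot x). \tag{4}$$

Its $P=n(d+1)$ weights are initialized as independent standard Gaussians, and all are trained by (2).

A *ticket rule* is any measurable rule, fixed in advance, that computes outputs $f^s_t$ from the training set, a mask $m\in\{0,1\}^P$ and the surviving weights $m\odot\theta_0$. Adversarial training of the masked network is one such rule. It remains one under any rescaling, learning rate, optimizer or attack. We set $\operatorname{sgn}0=1$.

**Theorem 2 (No dynamics preserving ticket).** *Fix $p<1$ and $\gamma\in(0,\frac12)$, and let $d$ be large enough in terms of $p$ and $\gamma$. Let $k\ge1$ and $\lambda>0$. There is $c>0$ such that, for all sufficiently small $\varepsilon$ and for $\beta=\varepsilon^{3/2}$, there are a constant $C$ and a finite list of training sets, independent of $n$, with the following property.*

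*Fix any ticket rule. For large $n$, with probability at least $1-\gamma$ over $\theta_0$, there are a training set on the list and a unit test input $x^*$ such that*

$$\frac1T\operatorname{Leb}\Big\{t\le T:\ f_t(x^*)\,\operatorname{sgn}f_t^s(x^*)\le-c\varepsilon\Big\}\ \ge\ \frac12-\gamma \tag{5}$$

*simultaneously for all masks with $S=\|m\|_0\in[1,pP]$ and all $T\ge CS\log(eP/S)$.*

So for almost half of the time the ticket has the wrong label, while the dense network has a margin that does not shrink with $n$. Since (5) holds for all masks at once, it covers masks chosen after observing the entire dense run. Tracking to accuracy $c\varepsilon/2$ up to time $T$, at density at most $p$, requires $S=\Omega(T/\log n)$, and is impossible for $T\ge CP$.

In the proof, training simulates the geodesic flow of a hyperbolic surface. A single pruned weight displaces the simulated state by about $n^{-1/2}$, and the flow magnifies this displacement exponentially. The dense labels thus depend on ever finer digits of a weight that the ticket does not have, while the mask can store only $O(S\log(eP/S))$ bits.

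### 3.3 Tickets under Exact Attacks

Now let the attack be arbitrary. It may return a probability distribution on the $\varepsilon$-ball, in which case the gradient in (2) is averaged. Say that it has *gap* $\Gamma$ if its expected loss is always within $\Gamma$ of the maximum over the ball. Exact attacks and natural training have gap $0$.

**Theorem 3.** *Fix $d$ and $\beta,\lambda,\delta,\gamma>0$. There is $n_0$ such that for large $n$, with probability at least $1-\gamma$, the network (4) contains $n_0$ neurons with the following property. Let $f^s$ be the sub-network they form, with multiplier $n_0^{-1/2}$. For every training set and every $\varepsilon\le1$, if each network follows (2) against its own attack of gap $\Gamma$, then*

$$\sup_{t\ge0}\ \sup_{|x|\le2}|f_t(x)-f_t^s(x)|\le\delta+C_\beta\sqrt{\Gamma/\lambda}.$$

*The neurons are selected from $\theta_0$ alone, and $C_\beta$ depends only on $\beta$.*

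In particular, on the training sets of Theorem 2, replacing (1) by an exact attack restores tickets of constant size and arbitrary accuracy.

## 4 Conclusions

Whether adversarial training dynamics can be preserved depends on how the inner maximization is solved. Exact maximization makes wide networks contract, and small tickets follow them forever. An almost optimal gradient attack can produce arbitrary dynamics, and then no ticket need exist.

Our training sets are worst-case and lie in a thin cone around a point of the initial decision boundary. The simulated motion has amplitude proportional to $\varepsilon$, so it is consistent with the bounded-time $O(\alpha+\varepsilon)$ estimate of Shi et al. (2022). Theorem 2 concerns trajectories and does not say that tickets have worse robust accuracy. We do not treat $\ell_\infty$ attacks, attacks whose projection is active, or weight decay toward zero.

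# Supplementary Materials

## A Proof of Theorem 1

In Appendices A and B, time is measured in units of $1/\lambda$. For use in Theorem 2 we also track derivatives with respect to a scalar parameter $\tau$. A prime denotes $\partial_\tau$, except on $\kappa$ and $\sigma$.

A curve $v$ is an *$\eta$-orbit* if $|v(0)|\le\eta$ and, for all $s\ge0$ and $0\le t\le1/\eta$,

$$|v(s+t)-\Phi^t(v(s))|\le\eta. \tag{A.1}$$

A $C^1$ family of $\eta$-orbits has *forcing* $b=b(\tau)$ if $|v'(0)|\le\eta|b|$ and, for the same $s$ and $t$,

$$\Big|v'(s+t)-D\Phi^t(v(s))v'(s)-\int_0^tD\Phi^{t-t_1}(\Phi^{t_1}v(s))\,b\,dt_1\Big|\le\eta\Big(|b|+\sup_{[0,s]}|v'|\Big). \tag{A.2}$$

### A.1 Circuits Simulate Flows

For $u\in\mathbb R^{d-2}$ and $h\in(0,\infty]$, let $S_h(u)=u/\sqrt{1+|u|^2/h^2}$. A *circuit* is a finite directed multigraph without self-loops. Each edge $e=(i\to j)$ has a gain $c_e>0$, a scale $h_e$ and an offset $p_e\in\mathbb R^{d-2}$. The offset must vanish unless $i$ has no incoming edge and $e$ is its only outgoing edge. Put

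$$F_j(u)=-\sum_{e=(i\to j)}c_eS_{h_e}(u_i+p_e).$$

An acyclic circuit with an input node and an output node *computes* a map: give the input node the value $v$ and set $u_j=F_j(u)$ at all other nodes. Edges leaving the input node are required to have zero offset.

**Lemma 1.** *Every smooth map of $\mathbb R^{d-2}$ to itself is a $C^1_{\rm loc}$ limit of maps computed by acyclic circuits.*

*Proof.* The computable maps include $-\mathrm{id}$, $-S_1$ and the constants. They are closed under composition and under $(\Psi_1,\Psi_2)\mapsto-c_1\Psi_1-c_2\Psi_2$ for $c_1,c_2>0$. Their closure is therefore a vector space closed under composition. It contains

$$\lim_{a\to0}\frac{S_1(p+au)-S_1(p)}a=\frac{u}{(1+|p|^2)^{1/2}}-\frac{pp^\top u}{(1+|p|^2)^{3/2}}$$

for every vector $p$. Hence it contains all symmetric linear maps and, by sums of products, all linear maps. It then contains all one-hidden-layer networks with activation $t/\sqrt{1+t^2}$. For any bounded nonconstant $C^1$ activation, such networks are dense in $C^1$ on compact sets (Hornik, 1991). ∎

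**Lemma 2.** *Given $V$ and $\eta$, there are a circuit with finite scales, two nodes $1,2$ and constants $\nu,B,\delta>0$ with the following property. Suppose that*

$$\dot u_j=-u_j+\zeta+F_j(u)+Q_j(t),\qquad u_j(0)=\zeta,\qquad|\zeta|,|Q_j|\le\delta. \tag{A.3}$$

*Then $|u_j|\le B$. The curve $v=u_1/2-u_2/4$ satisfies $|u_1-v|,|\dot v|\le\eta$ and is an $\eta$-orbit in the time $s=\nu t$. If also $|Q_j'(t)|\le\delta(|\zeta'|+\sup_{[0,t]}|u'|)$, then $v$ has forcing $b=\zeta'/(4\nu)$.*

*Proof.* Take an acyclic circuit computing $-\Psi$, where $\Psi$ is $\eta_1$-close to $V$ in $C^1$ on the unit ball. Call its input node $1$, and let $y$ be minus the state of its output node. Add a node $2$ and three edges of infinite scale so that

$$F_1=-u_2/2+2\nu y,\qquad F_2=-2u_1.$$

Set $\delta=\nu^2$ and $w=u_1/2+u_2/4$, so that $u_1=v+w$. Then

$$\dot v=\nu y+\zeta/4+O(|Q|),\qquad \dot w=-2w+\nu y+3\zeta/4+O(|Q|), \tag{A.4}$$

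where the remainders are linear in $Q$. Constants below depend on the acyclic circuit but not on $\nu$.

While $|v|,|w|\le1$, induction along the acyclic order bounds all states by some $B-1$ independent of $\nu$. Replace every infinite scale by a finite one, so large that $F$ changes by at most $\nu^2$ in $C^1$ on $\{\max_j|u_j|\le B\}$. We absorb this change into $Q$.

By (A.4), $w$ and $\dot v$ are $O(\nu)$. Let $\Psi_j(v)$ be the value computed at node $j$ on input $v$, and put $\Delta_j=u_j-\Psi_j(v)$. Then $\Delta_1=w$, and at later nodes

$$\dot\Delta_j=-\Delta_j+O\Big(\sum_{i\to j}|\Delta_i|\Big)+O(\nu).$$

Induction gives $\Delta_j=O(\nu+e^{-t/2})$, so

$$\Big|\frac{dv}{ds}-V(v)\Big|\le\eta_1+O(\nu+e^{-s/2\nu}). \tag{A.5}$$

Since $dv/ds=O(1)$, the exponential term is negligible before $v$ can reach the unit sphere. There $V$ points inward, so $v$ never exits.

For the derivatives, put $D(t)=|b|+\sup_{[0,t]}|v'|$. Differentiating (A.3) and (A.4) gives

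$$\sup_{[0,t]}|u'|\le O(D)+O(\nu)\sup_{[0,t]}|u'|.$$

Thus $u'=O(D)$ and $Q'=O(\nu^2D)$, while $\zeta'$, $w'$ and $\dot v'$ are $O(\nu D)$. It follows that

$$\dot\Delta_j'=-\Delta_j'+O\Big(\sum_{i\to j}\big(|\Delta_i'|+|\Delta_i|D\big)\Big)+O(\nu D).$$

Since $D$ is nondecreasing, $\Delta_j'=O(\nu+e^{-t/2})D$. Therefore

$$\Big|\frac{dv'}{ds}-DV(v)v'-b\Big|\le\big(\eta_1+O(\nu+e^{-s/2\nu})\big)D. \tag{A.6}$$

On any interval of length $1/\eta$, the error coefficient in (A.5) and (A.6) has integral at most $(\eta_1+O(\nu))/\eta$. Choose $\eta_1$ small in terms of $V$ and $\eta$, and then $\nu$ small. Grönwall's inequality gives (A.1) and (A.2). Finally, $v(0)=\zeta/4$ and $v'(0)=\nu b$. ∎

### A.2 Adversarial Examples Implement Circuits

Let $G$ be positively homogeneous and $C^1$ away from $0$, with a regular zero $x_\circ$. Write $\nabla G(x_\circ)=g\hat g$ with $g>0$ and $|\hat g|=1$. Euler's identity gives $\hat g\perp x_\circ$. Identify $E=\{x_\circ,\hat g\}^\perp$ with $\mathbb R^{d-2}$ by any isometry. Let $\Pi$ and $\Pi_E$ be the orthogonal projections onto $x_\circ^\perp$ and $E$. Fix $\phi_1\in(0,\phi_0/2)$ with $\kappa'(\phi_1)<0$. The test inputs will be

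$$x(a)=\cos\phi_1\,x_\circ-\sin\phi_1\,a,\qquad a\perp x_\circ,\ |a|=1.$$

**The training set.** Add to the circuit of Lemma 2 two new nodes, each receiving one *output edge* of scale $1$ from node $1$. Give the nodes real positions $q_j$ that are linearly independent over $\mathbb Q$, with one new node on each side of $q_1$. For $e=(i\to j)$, put $y_e=\operatorname{sgn}(q_i-q_j)$.

The two output edges have opposite labels. We can therefore choose their gains so that

$$\sum_ec_eh_ey_e=0 \tag{A.7}$$

and so that they carry all but a fraction $\eta/B$ of $\sum_ec_eh_e|q_i-q_j|$. For small $\rho>0$ define

$$L_e=|q_i-q_j|\Big(1+\frac{\rho h_e}k\Big),\qquad R=\frac{\lambda\rho g}{|\kappa'(0)|}\sum_ec_eh_eL_e,\qquad\omega=\frac\varepsilon R,$$

$$x_e=\frac R{L_e}(x_\circ+\omega\xi_e^0),\qquad\xi_e^0=q_i\hat g-\frac{\rho(q_i-q_j)}kp_e .$$

The example $(x_e,y_e)$ is given frequency $\mu_e$ proportional to $c_eh_eL_e$. We round the frequencies to rationals with relative error at most $\rho$, which the error terms below absorb.

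From now on, constants in $O(\cdot)$ do not depend on $\rho,\varepsilon,\beta,t$ or $\tau$. In particular $R\asymp\rho$. Let $\Omega=\{R/(2\max_eL_e)\le|x|\le2\}$. For small $\varepsilon$, it contains the perturbation balls $B(x_e,\varepsilon)$.

**The equation.** Let $z_e(t)$ be the result of attacking $x_e$, and let $r_e(t)=y_e-f_t(z_e(t))$. To cover finite networks as well, we consider

$$f_t=f_0+\int_0^te^{-(t-t_1)}\sum_e\frac{\mu_e}\lambda r_e(t_1)\,K_{t,t_1}(\cdot,z_e(t_1))\,dt_1. \tag{A.8}$$

Equation (3) is the case $K_{t,t_1}=K$. Using the same function $\kappa$ in $\mathbb R^{d+2}$, define

$$K_\beta(x,z)=K\big((x,\beta,0),(z,0,\beta)\big).$$

Let $\bar f_t$ solve (A.8) with kernel $K_\beta$ and with $z_e$ frozen at $z_e(0)$. Norms of kernels are taken on $\{|x|,|z|\le2\}$. We use two hypotheses, with a tolerance $\iota$.

**(H1)** $0\le\beta\le\varepsilon^{3/2}$, $\ \|f_0-G\|_{C^1(\Omega)}\le\rho^2$, and $\|K_{t,t_1}-K_\beta\|_{C^2}\le\iota$.

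**(H2)** The solution is smooth in $x$ and $\tau$, and $\varepsilon|\nabla^2f_0|\le\rho$ on $\Omega$. The vector $Z=\nabla f_0'(x_\circ)$ satisfies $|\Pi_EZ|\ge|Z|/(2\sqrt d)$. On the perturbation balls, $|\nabla f_0'-Z|\le\rho|Z|$ and $|f_0'|\le2|Z|$. Finally,

$$\|K_{t,t_1}'\|_{C^1}\le\iota\big(|Z|+D_0(t)\big),\qquad D_0(t)=\sup_{[0,t]}\max_e\big(|z_e'|+|r_e'|\big).$$

**Lemma 3.** *Choose $\rho$, then $\varepsilon$, then $\iota$ sufficiently small. Under (H1), the attack achieves at least $1-\eta$ times the largest possible loss increase. Moreover, there is an $\eta$-orbit $v$ such that, with $A=\rho|\kappa'(\phi_1)|/(k\lambda)$,*

$$\big|f_t(x(a))-\bar f_t(x(a))-A\varepsilon\langle a,v(\nu t)\rangle\big|\le6\eta A\varepsilon \tag{A.9}$$

*for all $t$ and all unit $a\perp x_\circ$. If (H2) also holds, $v$ has forcing $b=k\Pi_EZ/(4\nu\rho g)$.*

*Proof.* **Step 1: the kernel.** If $x$ and $z$ make an angle $\phi\in(0,\phi_0]$, then

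$$\nabla_xK(x,z)=|z|\Big[\kappa(\phi)\operatorname{dir}x+\kappa'(\phi)\operatorname{dir}\big(\cos\phi\operatorname{dir}x-\operatorname{dir}z\big)\Big]. \tag{A.10}$$

On the perturbation balls, $K_\beta$ is therefore $O(\rho^2)$ and is $O(\rho)$-Lipschitz in each argument.

Now let $x=R_1(x_\circ+\omega\xi)$ and $z=R_2(x_\circ+\omega\tilde\xi)$. As $\omega\to0$, the vector $(\operatorname{dir}x-\operatorname{dir}z)/\omega$ converges smoothly to $\Pi(\xi-\tilde\xi)$. Passing from $K$ to $K_\beta$ shifts $\xi$ and $\tilde\xi$ by $O(\beta/\varepsilon)\to0$ in the two extra coordinates. Hence, as $\varepsilon\to0$,

$$R_2^{-1}\nabla_xK_\beta(x,z)\to\kappa(0)x_\circ-|\kappa'(0)|\operatorname{dir}\Pi(\xi-\tilde\xi), \tag{A.11}$$

in $C^1$ on compact subsets of $\{\Pi\xi\ne\Pi\tilde\xi\}$.

**Step 2: a priori bounds.** While $|r_e|\le2$, (A.8) shows that $f_t=O(\rho)$ on the perturbation balls and that $f_t-f_0$ is $O(\rho)$-Lipschitz there. Thus $y_er_e=1+O(\rho)$ for all time. For small $\varepsilon$ we have $\nabla f_0=g\hat g+O(\rho^2)$ on the balls. So

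$$U:=\frac{\nabla f_t/g-\hat g}{\rho}=O(1)$$

wherever the gradient exists on them. Both the achieved and the largest loss increase equal $g\varepsilon(1+O(\rho))$, which proves the first claim.

**Step 3: the wiring.** Write the $l$-th attack iterate for $e=(i\to j)$ as $(R/L_e)(x_\circ+\omega\xi_e^l)$. For $l<k$ we call it a *reading point*, and let $U_e^l$ be the value of $U$ there. By (1),

$$\xi_e^{l+1}=\xi_e^l-\frac{y_eL_e}k\operatorname{dir}(\hat g+\rho U_e^l).$$

Put $\bar u_e=\sum_{l<k}\Pi_EU_e^l$. Since $\Pi\operatorname{dir}(\hat g+\rho U)=\hat g+\rho\Pi_EU+O(\rho^2)$, we obtain

$$\Pi\xi_e^l=\Big(\big(1-\tfrac lk\big)q_i+\tfrac lkq_j\Big)\hat g+O(\rho),$$

$$\Pi\xi_e^k=q_j\hat g-\frac{\rho(q_i-q_j)}k\big(h_e\hat g+\bar u_e+p_e\big)+O(\rho^2).$$

Let $\xi$ be the coordinate of any reading point $x$. There are two cases.

- If $x$ is the clean input of an edge leaving $j$, then $\xi=q_j\hat g$, because that edge has no offset. Hence
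$$y_e\operatorname{dir}\Pi(\xi-\xi_e^k)=\operatorname{dir}(h_e\hat g+\bar u_e+p_e)+O(\rho).$$
The $E$-component of the main term is $S_{h_e}(\bar u_e+p_e)/h_e$.
- Otherwise, rational independence keeps $\langle\xi-\xi_e^k,\hat g\rangle$ away from zero. The direction is then $\pm\hat g+O(\rho)$, with a fixed sign.

By (A.11) and the choice of $R$ and $\mu_e$,

$$\frac{\mu_ey_e}{\lambda\rho g}\nabla_xK_\beta(x,z_e)=c_eh_ey_e\Big[\frac{\kappa(0)}{|\kappa'(0)|}x_\circ-\operatorname{dir}\Pi(\xi-\xi_e^k)\Big]+O(\rho). \tag{A.12}$$

All remainders so far in this step are bounded in $C^1$ as functions of the bounded variables $U_e^l$.

For each node $j$ of the original circuit, define

$$u_j(t)=\zeta-\int_0^te^{-(t-t_1)}\sum_{e=(i\to j)}c_eS_{h_e}(\bar u_e(t_1)+p_e)\,dt_1,\qquad\zeta=\frac{k\,\Pi_E\nabla f_0(x_\circ)}{\rho g}=O(\rho).$$

Take the gradient of (A.8) at the reading points and insert (A.12). The $E$-component gives the first estimate below. The $x_\circ$-component, together with (A.7), gives the second:

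$$\bar u_e=u_i+O(\rho)\quad\text{for }e=(i\to j),\qquad\langle U_e^l,x_\circ\rangle=O(\rho). \tag{A.13}$$

Thus $u$ solves (A.3) with

$$Q_j=-\sum_{e=(i\to j)}c_e\big[S_{h_e}(\bar u_e+p_e)-S_{h_e}(u_i+p_e)\big]=O(\rho).$$

Lemma 2 now supplies $v$.

**Step 4: derivatives.** Assume (H2), and let $D(t)=|\zeta'|+\sup_{[0,t]}\max_{e,l}|(U_e^l)'|$. Then $Z=O(\rho|\zeta'|)$, and every attack iterate has $\tau$-derivative $O(\varepsilon\rho D)$. Differentiating (A.8) at $z_e(t)$ gives

$$\sup_{[0,t]}|r'|\le O(\rho D)+O(\rho^2)\sup_{[0,t]}|r'|,$$

so $r'=O(\rho D)$.

Next differentiate the gradient of (A.8) at a reading point and divide by $\rho g$. The term $f_0$ contributes

$$\frac Z{\rho g}+O(|Z|)+O\big(\varepsilon|\nabla^2f_0|D\big)=\frac Z{\rho g}+O(\rho D).$$

The terms containing $r'$, $K'_{t,t_1}$, $K_{t,t_1}-K_\beta$ or the remainders of Step 3 are all $O(\rho D)$. What is left is the derivative of the main term of (A.12), which depends only on $\bar u_e$. Consequently,

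$$\bar u_e'=u_i'+O(\rho D),\qquad D\le O\Big(|\zeta'|+\sup_{[0,t]}|\bar u'|\Big)+O(\rho D).$$

Hence $D=O(|\zeta'|+\sup_{[0,t]}|u'|)$ and $Q'=O(\rho D)$. Lemma 2 gives the stated forcing.

**Step 5: the outputs.** At time $0$ we have $U=O(\rho)$. So (A.13) implies

$$z_e(t)-z_e(0)=-\frac{y_e\varepsilon\rho}k\big(u_i(t)+O(\rho)\big).$$

Let $\Delta=\sup_{t,e}|f_t(z_e(t))-\bar f_t(z_e(0))|$. Subtracting the equations for $f$ and $\bar f$ gives $\Delta\le O(\varepsilon\rho)+O(\rho^2)\Delta$, so $\Delta=O(\varepsilon\rho)$.

For $z$ in the perturbation balls, $K_\beta(x(a),z)=O(\rho)$. By (A.10), also $\nabla_zK_\beta(x(a),z)\to\kappa(\phi_1)x_\circ+\kappa'(\phi_1)a$ as $\varepsilon\to0$. Subtracting the two equations at $x(a)$ therefore gives

$$f_t(x(a))-\bar f_t(x(a))=A\varepsilon\int_0^te^{-(t-t_1)}\sum_{e=(i\to j)}\mu_e\langle a,u_i(t_1)\rangle\,dt_1+O(\varepsilon\rho^2).$$

Replacing $\sum_e\mu_eu_i$ by $u_1$ costs $2\eta+O(\rho)$, by the choice of output gains. Replacing $u_1$ by $v$ costs $\eta$. Integration by parts replaces the time average by the current value of $v$ at cost $2\eta$. This proves (A.9). ∎

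### A.3 Conclusion of the Proof

Apply Lemma 3 with $G=f_0$, $\beta=0$ and $K_{t,t_1}=K$. Let $x_i^*=x(a_i)$, where the $a_i$ form the coordinate basis of $E$. The curve in Theorem 1 is then within $6\eta\sqrt d$ of an $\eta$-orbit. Since $\Phi$ is Lipschitz over bounded times, starting from a smaller $\eta$ gives the theorem.

For existence, delay the attack by a short time and solve step by step. Step 2 and the position estimates of Step 3 still apply. They keep the reading points uniformly away from the rays on which $K(\cdot,z_e)$ is singular. The paths $z_e$ are therefore equicontinuous. As the delay tends to zero, a subsequence converges to a global solution.

Finally, we check that ReLU kernels are of ReLU type. With $L$ hidden layers and the usual normalization, $\kappa=\kappa_L$, where $\psi_0=\phi$, $\kappa_0=\cos\phi$ and

$$\cos\psi_l=\frac{\sin\psi_{l-1}+(\pi-\psi_{l-1})\cos\psi_{l-1}}\pi,\qquad\kappa_l=\cos\psi_l+\Big(1-\frac{\psi_{l-1}}\pi\Big)\kappa_{l-1}$$

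(Bietti and Mairal, 2019). Here $1-\cos\psi_l$ equals $\psi_{l-1}^2/2$ times an analytic function with value $1$ at $0$. So each $\psi_l$ is smooth in small $\phi\ge0$. Induction gives $\kappa_l(0)=l+1$ and $\kappa_L'(0)=-L(L+1)/(2\pi)<0$. ∎

## B Proof of Theorem 2

### B.1 Finite Networks

The tangent kernel $K$ of (4) for $\beta=0$ has

$$\kappa(\phi)=2\cos\phi+\frac{\sin\phi+(\pi-2\phi)\cos\phi}{2\pi},\qquad\kappa'(0)=-\frac1{2\pi}.$$

For $\beta>0$ the tangent kernel is exactly $K_\beta$, because the two smoothing variables act as two extra Gaussian weights. Below, $\tilde O$ hides powers of $\log n$ and constants independent of $n$.

**Lemma 4.** *Fix $\beta,\iota,M>0$. Let $\mathcal E_n$ be the event that every neuron has initial norm at most $\log n$ and the initial empirical tangent kernel is within $\iota/2$ of $K_\beta$ in $C^2$. Then $\mathbb P(\mathcal E_n)\to1$.*

*For large $n$, the following holds on $\mathcal E_n$, and also after one initial weight is changed by at most $1$. For any attack with values in $\{|x|\le2\}$, and while all $|r_e|\le M$, the solution of (2) satisfies (A.8) with $\|K_{t,t_1}-K_\beta\|_{C^2}\le\iota$. If the trajectory is differentiable in one initial weight $\tau$, then*

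$$\|K'_{t,t_1}\|_{C^1}=\tilde O\big(n^{-1}+n^{-1/2}D_0(t)\big).$$

*Proof.* The first claim follows from Gaussian tails and the law of large numbers in $C^2$. Write $\vartheta=(a,w)$ and $\varphi(\vartheta,x)=a\sigma_\beta(w\cdot x)$. All derivatives of $\varphi$ grow at most polynomially in $\vartheta$. By (2),

$$\vartheta_j(t)-\vartheta_j(0)=\frac1{\sqrt n}\int_0^te^{-(t-t_1)}\sum_e\frac{\mu_e}\lambda r_e(t_1)\nabla_\vartheta\varphi(\vartheta_j(t_1),z_e(t_1))\,dt_1. \tag{B.1}$$

So each neuron moves by $\tilde O(n^{-1/2})$, uniformly in time. The fundamental theorem of calculus gives (A.8) exactly, with

$$K_{t,t_1}(x,z)=\frac1n\sum_j\Big\langle\int_0^1\nabla_\vartheta\varphi\big((1-s)\vartheta_j(0)+s\vartheta_j(t),x\big)\,ds,\ \nabla_\vartheta\varphi(\vartheta_j(t_1),z)\Big\rangle .$$

This kernel is within $\tilde O(n^{-1/2})$ of the initial one in $C^2$. If $\tau$ belongs to neuron $j_0$, differentiating (B.1) gives

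$$|\vartheta_j'|\le2\cdot\mathbf 1[j=j_0]+\tilde O(n^{-1/2})D_0.$$

Substituting this into the derivative of $K_{t,t_1}$ proves the last claim. ∎

Let $G_\beta$ be the centered Gaussian field with covariance $\mathbb E_w[\sigma_\beta(w\cdot x)\sigma_\beta(w\cdot z)]$.

**Lemma 5.** *Let $\Omega$ be a compact annulus around the origin.*

1. *For $\beta>0$, the initial network converges in law to $G_\beta$ in $C^2(\{|x|\le2\})$ as $n\to\infty$.*
2. *$G_0$ has a homogeneous version that is $C^1$ away from $0$. As $\beta\to0$, $G_\beta\to G_0$ in law in $C^1(\Omega)$, and $\beta^{2/3}\sup_\Omega|\nabla^2G_\beta|\to0$ in probability.*
3. *The probability that $G_0$ has a regular zero tends to $1$ as $d\to\infty$.*

*Proof.* Part 1 is the central limit theorem in a Sobolev Hilbert space that embeds in $C^2$.

For part 2, let $\xi\sim\mathcal N(0,1)$. By Jensen's inequality, for $x,z\in\Omega$,

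$$\mathbb E|\nabla G_\beta(x)-\nabla G_\beta(z)|^2\le\mathbb E\,|w|^2\,\mathbf 1\big[\operatorname{sgn}(w\cdot x+\beta\xi)\ne\operatorname{sgn}(w\cdot z+\beta\xi)\big]\le C|x-z|,$$

uniformly in $\beta\in[0,1]$. Kolmogorov's criterion for Gaussian fields gives $C^1$ versions and tightness. The covariances converge, so the laws converge.

The second and third derivatives of $G_\beta$ have variances $O(\beta^{-1})$ and $O(\beta^{-3})$ on $\Omega$. Apply the interpolation inequality $\|h\|_\infty\le C\|h\|_{L^q}^{1-d/q}\|h\|_{W^{1,q}}^{d/q}$ to $h=\nabla^2G_\beta$. It shows that $\sup_\Omega|\nabla^2G_\beta|$ is $O(\beta^{-1/2-d/q})$ in probability. Take $q>6d$.

For part 3, the values of $G_0$ at the standard basis vectors are equicorrelated, with a correlation in $[0,1)$ that does not depend on $d$. So both signs occur with probability tending to $1$. Bulinskaya's lemma states that a $C^1$ process on an interval, with uniformly bounded one-point densities, almost surely has no zero at which its derivative vanishes (Azaïs and Wschebor, 2009). Apply it on the great-circle arcs joining the basis vectors. ∎

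### B.2 An Unpredictable Flow

The next proof uses the standard device, from hyperbolic dynamics, of repeatedly cutting unstable curves into pieces of unit length.

**Lemma 6.** *For $d\ge10$ there are a field $V$ as in Theorem 1, unit vectors $a_*,b_*\in\mathbb R^{d-2}$ and an affine function $H(v)=H(0)+\langle a_*,v\rangle$ with the following property. For every $\gamma\in(0,1)$ there are $\alpha,\eta,c_2,C_2>0$ such that the following holds for all $n\ge2$.*

*Let $v(s,\tau)$, $\tau\in I$, be a family of $\eta$-orbits with forcing $b$. Suppose that $|I|$ and $|b|$ lie in $[1/n,1]$ and that $|\langle b_*,b\rangle|\ge|b|/(2\sqrt d)$. Then, for every measurable $\chi:[0,\infty)\to\{\pm1\}$ and every $T$,*

$$\operatorname{Leb}\Big\{\tau\in I:\ \operatorname{Leb}\{s\le T:\chi(s)H(v(s,\tau))\ge-\alpha\}\ge(\tfrac12+\gamma)T\Big\}\le n^{C_2}e^{-c_2T}.$$

*Proof.* **Step 1: the flow.** Let $\mathcal M$ be the unit tangent bundle of a closed hyperbolic surface, with geodesic flow $\Phi$. Its tangent bundle has a frame whose three fields are multiplied by $e^t$, $1$ and $e^{-t}$ under $D\Phi^t$. Let $Y$ be the expanding field, $Y^*$ the dual covector and $\mathsf h$ the flow of $Y$. Then $\Phi^t\mathsf h_\xi=\mathsf h_{\xi e^t}\Phi^t$. By Furstenberg (1973), averages of a continuous function over $\mathsf h$-arcs converge uniformly to its Liouville mean as the length grows.

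Let $H$ be the differential of a Morse function on the surface, viewed as a function on $\mathcal M$. It is odd under the measure-preserving reversal of tangent vectors, and its zero set is null. Embed $\mathcal M$ in $\mathbb R^{d-2}$ with $H$ as one coordinate, and scale both so that the diameter is below $1/2$.

On a tubular neighborhood with projection $\pi$, define $V$ as the lift of the geodesic field by the normal connection, minus the normal position vector. The distance to $\mathcal M$ then decays as $e^{-t}$. Extend $Y^*$ by zero on normal vectors. For $x\in\mathcal M$ and $t\ge0$,

$$D\Phi^t(x)w=e^tY_x^*(w)\,Y+O(|w|),$$

$$\int_0^tD\Phi^{t-t_1}(\Phi^{t_1}x)\,b\,dt_1=e^t\Lambda_x(b)\,Y+O((1+t)|b|), \tag{B.2}$$

where $\Lambda_x=\int_0^\infty e^{-t_1}Y^*_{\Phi^{t_1}x}\,dt_1$. The derivative of $\Lambda$ along the flow is $\Lambda-Y^*$, so $\Lambda$ is not identically zero. Translate a point with $\Lambda_x\neq0$ to the origin, and let $b_*$ be the direction of $\Lambda_0$. Extend $V$ to a compactly supported field that points inward on the unit sphere.

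**Step 2: expansion.** By (A.1), $v$ stays within $3\eta$ of $\mathcal M$. Put $a(s)=Y^*_{\pi v(s)}(v'(s))$. Given $T_0$ and a small $\delta$, we claim that one can choose $T_1\ge T_0$, and then $\eta$, so that for all $s\ge T_1$,

$$|v'(s)-a(s)Y|+|b|\le\delta|a(s)|,\qquad\sup_{[0,s]}|v'|\le2\|Y\|_\infty|a(s)|, \tag{B.3}$$

$$a(s+t)=e^ta(s)(1+O(\delta))\qquad(0\le t\le T_1). \tag{B.4}$$

For $s\le2T_1$, (A.2) and (B.2) give $v'(s)=e^s\Lambda_0(b)Y+O((1+s)|b|)$. Since $|\Lambda_0(b)|$ is comparable to $|b|$, this proves (B.3) on $[T_1,2T_1]$ for large $T_1$. If (B.3) holds at $s$, the same formulas give

$$v'(s+t)=e^ta(s)(1+O(\delta))Y+O\big((1+t)\delta|a(s)|\big)\qquad(t\le T_1),$$

with constants independent of $T_1$ once $\eta$ is small. This proves (B.4). It also proves (B.3) at $s+T_1$, because $(1+T_1)e^{-T_1}$ is small. The claim follows by induction.

**Step 3: one block of time.** Let $\psi$ be $H/\alpha$ clipped to $[-1,1]$. Let $\psi_0$ equal $2$ where $|H|\le\alpha$ and $0$ where $|H|\ge2\alpha$, and be linear in $|H|$ in between. Then

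$$\mathbf 1[\chi H\ge-\alpha]\le\tfrac12(1+\chi\psi+\psi_0). \tag{B.5}$$

The Liouville mean of $\psi$ is zero. Fix $\alpha$ so that the mean of $\psi_0$ is at most $\gamma/8$.

Call an interval $J\subset I$ an *$s$-piece* if $\int_J|a(s,\tau)|\,d\tau\in[1,2]$. Parametrize it by $\xi$, where $d\xi=|a|\,d\tau$. By (B.3), $v(s,\cdot)$ is within $O(\delta)$ of an arc $\mathsf h_{\pm\xi}x$. For $\delta$ small in terms of $T_0$ and $\alpha$, the block average

$$X(\tau)=\frac1{T_0}\int_s^{s+T_0}\big(\chi\psi(v)+\psi_0(v)\big)\,dt\in[-1,3]$$

is therefore within $\gamma/16$ of

$$X^0(\xi)=\frac1{T_0}\int_0^{T_0}\big(\chi(s+t)\psi+\psi_0\big)\big(\mathsf h_{\pm\xi e^t}\Phi^tx\big)\,dt .$$

Take $T_0$ large. Equidistribution then bounds the $\xi$-mean of $X^0$ by $\gamma/4$, uniformly in $\chi$ and $x$. Also, $X^0$ varies by $O(1/(\alpha T_0))\le\gamma/8$ on intervals of length $4e^{-T_0}$.

Cut $J$ into $(s+T_0)$-pieces. By (B.4), each has $\xi$-length at most $4e^{-T_0}$. Let $\bar X$ equal the supremum of $X$ on each of them. Its $\xi$-mean is at most $\gamma/2$. With $\varkappa=\gamma/8$, Hoeffding's lemma gives

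$$\int_Je^{\varkappa\bar X}|a(s)|\,d\tau\le e^{3\varkappa\gamma/4}\int_J|a(s)|\,d\tau. \tag{B.6}$$

**Step 4: many blocks.** By Step 2 there is $s_0=O(\log n)$ with $n\le|a(s_0)|\le n^{O(1)}$ on $I$. Put $s_j=s_0+jT_0$, and cut $I$ into nested $s_j$-pieces. Let $\bar X_j$ be the function of Step 3 for the block starting at $s_j$, and define

$$W_j=\int_I\exp\Big(\varkappa\sum_{i<j}\bar X_i\Big)|a(s_j)|\,d\tau .$$

The exponential is constant on each $s_j$-piece. Hence (B.4) and (B.6) give

$$W_{j+1}\le e^{T_0+3\varkappa\gamma/4+O(\delta)}W_j,\qquad|a(s_j)|\ge e^{j(T_0-O(\delta))}.$$

For small $\delta$, it follows that

$$\int_I\exp\Big(\varkappa\sum_{i<j}\bar X_i\Big)d\tau\le n^{O(1)}e^{\varkappa\gamma j}.$$

The lemma is trivial for $T<s_0$. Otherwise take $j=\lfloor(T-s_0)/T_0\rfloor$. On the set in the lemma, (B.5) implies $\sum_{i<j}\bar X_i\ge2\gamma j-O(\log n)$. Markov's inequality finishes the proof. ∎

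### B.3 Conclusion of the Proof

**The list.** Take $d\ge10$ so large that $(d-2)/(d+1)>p$ and $G_0$ has a regular zero with probability above $1-\gamma/2$. Apply Lemma 6 with $\gamma/2$, and decrease $\eta$ so that $7\eta\le\alpha/4$.

For every homogeneous $C^1$ function $G$ with a regular zero, carry out the construction of Appendix A.2 with the following two choices.

- A vertex of the polytope $E\cap[-1,1]^d$ has at least $d-2$ coordinates equal to $\pm1$. Choose the isometry so that $b_*$ points to such a vertex. Then at least $d-2$ coordinates of $b_*\in\mathbb R^d$ have modulus at least $1/\sqrt d$. Call them *sensitive*.
- Choose $\phi_1$ so small that $G$ has opposite signs at the two ends of the arc
$$x_\varsigma=x(\cos\varsigma\,a_*+\sin\varsigma\,\hat g),\qquad|\varsigma|\le\pi/4.$$
Take $\rho$ small compared with the two end values.

The sets $\{f:\|f-G\|_{C^1(\Omega)}<\rho^2/2\}$ are open in the separable space $C^1(\mathbb R^d\setminus\{0\})$. So finitely many of them cover $G_0$ with probability above $1-\gamma/2$. The corresponding training sets form the list.

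Call neuron $j$ *typical* for a listed $G$ if

$$c_1\le|a_j|\le1/c_1,\qquad|w_j|\le1/c_1,\qquad|w_j\cdot x_\circ|\ge2c_1.$$

Choose $c_1\in(0,1)$ so that this has probability above $p(d+1)/(d-2)$. Then take $\varepsilon$ small for the whole list, and $\iota$ accordingly.

Since $\varepsilon=\beta^{2/3}$, Lemmas 4 and 5 show that for large $n$, with probability above $1-3\gamma/4$, there is a listed $G$ for which all of the following hold:

- $\|f_0-G\|_{C^1(\Omega)}<\rho^2/2$ and $\varepsilon\sup_\Omega|\nabla^2f_0|<\rho/2$;
- the event $\mathcal E_n$ occurs, with $M=2$ in Lemma 4;
- more than $pP$ weights $w_{ji}$ have $j$ typical and $i$ sensitive.

We work on this event. Lemma 4 and Step 2 of Lemma 3 keep the residuals and the input gradients along the attack bounded and away from zero. The dense trajectory therefore exists for all time and is smooth in $\theta_0$.

**The test input.** The frozen dynamics reduce to a linear ODE with matrix $-I+O(\rho^2)$. So $\bar f_t$ converges exponentially to a limit $\bar f_\infty$. On the arc $x_\varsigma$, this limit is Lipschitz and equals $G+O(\rho)$. By the intermediate value theorem, a fixed grid of mesh $1/n$ contains some $\varsigma$ with

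$$\bar f_\infty(x_\varsigma)=A\varepsilon\cos\varsigma\,H(0)+O(1/n).$$

Put $x^*=x_\varsigma$. By (A.9), for $t$ larger than a constant independent of $n$,

$$\big|f_t(x^*)-A\varepsilon\cos\varsigma\,H(v(\nu t))\big|\le7\eta A\varepsilon. \tag{B.7}$$

Thus $\chi H(v)<-\alpha$ implies $\chi f_t(x^*)\le-c\varepsilon$, where $c$ is the minimum of $A\alpha/4$ over the list.

**One pruned weight.** Every mask of density at most $p$ removes some $w_{ji}$ with $j$ typical and $i$ sensitive. Let $I$ be the cell of the grid $c_1\mathbb Z$ that contains this weight, and let $\tau=w_{ji}$ range over $I$.

This changes $f_0$ in $C^2$, and hence $z_e(0)$ and $\bar f_t$, by $\tilde O(n^{-1/2})$. So (H1), the Hessian bound and (B.7) hold throughout $I$. On the perturbation balls, $w_j\cdot x$ has the sign of $w_j\cdot x_\circ$ and is bounded away from zero uniformly in small $\varepsilon$. Let $\mathbf e_i$ be the $i$-th basis vector. On these balls and at $x_\circ$,

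$$\nabla f_0'(x)=\frac{a_j}{\sqrt n}\Big(\sigma_\beta'(w_j\cdot x)\,\mathbf e_i+\sigma_\beta''(w_j\cdot x)\,\langle x,\mathbf e_i\rangle\,w_j\Big)=\frac{a_j\sigma_0'(w_j\cdot x_\circ)}{\sqrt n}\big(\mathbf e_i+o(1)\big)$$

as $\varepsilon\to0$, uniformly in $n$. Also $f_0'(x)=n^{-1/2}a_j\sigma_\beta'(w_j\cdot x)\langle x,\mathbf e_i\rangle$. Hence $|Z|\asymp n^{-1/2}$ and $|\langle b_*,Z\rangle|\ge|Z|/(2\sqrt d)$. Together with Lemma 4, these estimates give (H2). By Lemma 3, the family $v(s,\tau)$ satisfies the hypotheses of Lemma 6.

**The union bound.** Fix in advance a listed training set, a grid point $\varsigma$, a mask, a weight that it removes, and a cell $I$. Whether the hypotheses above hold throughout $I$ is determined by the other initial weights, and we condition on those.

The function $\chi(s)=\operatorname{sgn}f^s_{s/\nu}(x^*)$ is now fixed, because the ticket does not see $\tau$. The Gaussian density of $\tau$ is at most $1$. Fix an integer $T$. By Lemma 6, the probability is at most $n^{C_2}e^{-c_2T}$ that the hypotheses hold, $\tau\in I$, and $\chi H(v)\ge-\alpha$ on at least a fraction $\frac12+\frac\gamma2$ of $[0,T]$.

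There are at most $(eP/S)^S$ masks with $S$ ones, and $O(n^2)$ choices of the remaining items. Also, $S\log(eP/S)\ge\log P$. For large $C_3$, the sum of the probabilities over all choices, all $S$ and all integers $T\ge C_3S\log(eP/S)$ tends to zero.

Outside this exceptional event, (B.7) gives (5) once we return to the original unit of time. Rounding $T$ and discarding the initial transient cost a bounded amount of time, which is less than $\gamma T/2$ for large $n$. ∎

## C Proof of Theorem 3

The argument is the usual contraction estimate for convex subgradient flows. We use the original unit of time. Sup norms are taken on $\{|x|\le2\}$, and averages include any randomness of the attack.

**Choosing the neurons.** Choose $R_0$ with $\mathbb P(\|G_\beta\|_\infty<R_0)>1-\gamma/2$, and let $\iota\le1$. There are finitely many open sup-norm balls of diameter $\iota$, contained in $\{\|f\|_\infty\le R_0+1\}$ and each of positive $G_\beta$-probability, whose union has probability above $1-\gamma/2$.

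By Lemmas 4 and 5, for large $n_0$ and each of these balls, a network of width $n_0$ has positive probability of starting in the ball and satisfying $\mathcal E_{n_0}$. Split the dense network into $\lfloor n/n_0\rfloor$ independent blocks. As $n\to\infty$, with probability tending to $1$, every ball contains such a block. So with probability at least $1-\gamma$, the event $\mathcal E_n$ holds and some block satisfying $\mathcal E_{n_0}$ has $\|f_0-f_0^s\|_\infty\le\iota$.

**A priori bounds.** In the Hilbert space with reproducing kernel $K_\beta$, define $g_t$ by $g_0=0$ and

$$\dot g_t=-\lambda g_t+\frac1N\sum_i\big(y_i-f_t(\tilde x_i)\big)K_\beta(\cdot,\tilde x_i).$$

Define $g_t^s$ in the same way from the ticket. While the residuals are at most $M$, Lemma 4 gives $\|f_t-f_0-g_t\|_\infty\le\iota M/\lambda$, which we may assume is at most $1$. The inequality $(y-f)(f-u)\le(y-u)^2/4$ then yields

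$$\frac12\frac d{dt}\|g_t\|^2\le-\lambda\|g_t\|^2+\frac{(R_0+3)^2}4 .$$

This bounds the residuals independently of $M$ and $\iota$. Fix $M$ above that bound before choosing $\iota$ and $n_0$. The estimates then hold for all time, for both networks.

**Contraction.** Put $F=f_0+g_t$ and $F^s=f_0+g_t^s$. These are within $O(\iota)$ of $f_t$ and $f_t^s$. Let $\mathcal L_i(F)=\max_{|z-x_i|\le\varepsilon}\ell(F(z),y_i)$. Convexity of $\ell$ and the gap assumption give

$$\big(y_i-f_t(\tilde x_i)\big)(g_t-g_t^s)(\tilde x_i)\le\mathcal L_i(F^s)-\mathcal L_i(F)+\Gamma+O(\iota).$$

Add the same inequality with the two networks exchanged, and average over $i$. The losses cancel, leaving

$$\frac12\frac d{dt}\|g_t-g_t^s\|^2\le-\lambda\|g_t-g_t^s\|^2+2\Gamma+O(\iota).$$

Hence $\|g_t-g_t^s\|^2\le(2\Gamma+O(\iota))/\lambda$ for all $t$. For small $\iota$, the theorem follows with $C_\beta^2=2\sup_{|x|\le2}K_\beta(x,x)$. ∎
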